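\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\large\bf A criterion for H{\"o}ffding's inequality\\
for canonical Von Mises' statistics\\ of $\varphi$-mixing observations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We find a necessary and sufficient condition on a kernel of arbitrary order under which its canonical Von Mises' statistic satisfies a H{\"o}ffding-type inequality for every stationary sequence with summable $\varphi$-mixing coefficients, whatever the marginal distribution. The kernel is assumed bounded and either continuous on a separable metric space or subject to a weaker approximation condition. The criterion is a bound on Rademacher averages of the kernel. It gives the best scale in the inequality up to a constant factor, and it extends to regular faster mixing rates. The proof rests on a decoupling inequality for Banach-valued statistics of such sequences.

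\noindent{\it Keywords and phrases}: $\varphi$-mixing, canonical $V$-statistics, H{\"o}ffding's inequality, decoupling, Rademacher chaos, metric entropy.
\end{abstract}

\begin{center}
{\bf 1. Introduction. Preliminary results}
\end{center}

This paper asks which bounded kernels have canonical $V$-statistics obeying H{\"o}ffding's inequality along all stationary sequences with summable $\varphi$-mixing coefficients. We use no expansion of the kernel. The idea is that, for these statistics and at the probability level $e^{-p}$, such a sequence is no worse than an independent sample in which about $p$ points are chosen by an adversary.

Let $X_1,X_2,\dots$ be a stationary sequence with marginal distribution $F$ on a measurable space $\X$, and let $f$ be a bounded measurable function on $\X^m$ (a {\it kernel}). For finite signed measures, write $f(\mu_1,\dots,\mu_m)=\int f\,d\mu_1\cdots d\mu_m$.

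\begin{definition}
The {\it canonical Von Mises' statistic} of $f$ is
\begin{equation}\label{V}
V_n:=n^{-m/2}f(\nu_n,\dots,\nu_n),\qquad \nu_n:=\sum_{j\le n}(\delta_{X_j}-F).
\end{equation}
\end{definition}

If $f$ is {\it canonical}, that is, its $F$-integral in each variable vanishes, then $V_n=n^{-m/2}\sum_{j_1,\dots,j_m\le n}f(X_{j_1},\dots,X_{j_m})$. In general, $V_n$ is this sum for the canonical projection of $f$. Symmetrizing $f$ does not change $V_n$, so all kernels are assumed symmetric.

\begin{definition}
The {\it mixing coefficient} $\varphi(k)$, $k\ge1$, of a sequence (stationary or not) is the supremum of $|\P(G\mid H)-\P(G)|$ over all $s$, all $H\in\sigma(X_j;\,j\le s)$ with $\P(H)>0$, and all $G\in\sigma(X_j;\,j\ge s+k)$. We put $\varphi(0)=1$.
\end{definition}

For independent observations,
\begin{equation}\label{H}
\P(|V_n|>x)\le C\exp\{-c(x/K)^{2/m}\}\qquad\text{for all }n\text{ and }x>0,
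\end{equation}
where $K=\|f\|_\infty$ and $C,c>0$ depend only on $m$. This is due to H{\"o}ffding, 1963 for $m=1$, and to Borisov, 1991 and Arcones and Gin\'e, 1993 in general. For refinements, see Gin\'e et al., 2000 and Adamczak, 2006. For $m=1$, inequality (\ref{H}) survives under the condition
\begin{equation}\label{Phi}
\Phi:=\sum_{k\ge0}\varphi(k)<\infty
\end{equation}
(Rio, 2000; Dedecker and Prieur, 2005).

The closest earlier result is that of Borisov and Volodko, 2015. For continuous kernels of any order, they derived (\ref{H}) from (\ref{Phi}) with
\begin{equation}\label{Bf}
K=B(f):=\sup_i\|e_i\|_\infty^m\sum|f_{i_1,\dots,i_m}|,
\end{equation}
where $f_{i_1,\dots,i_m}$ are the coefficients of $f$ with respect to a uniformly bounded continuous orthonormal basis $\{e_i\}$ of $L_2(F)$.

Other work assumes exponential mixing. Han, 2018 treats nondegenerate statistics. Shen et al., 2020 allow $\alpha$-mixing and use the $L_1$-norm of the Fourier transform of $f$ in place of $B(f)$. Duchemin et al., 2023 cover bounded kernels of order two for a class of uniformly ergodic Markov chains. The bounds in the last two papers contain powers of $\log n$. For bounded kernels of any order, a second moment bound is known under the $\beta$-mixing condition $\sum k^{m-1}\beta(k)<\infty$ (see Giraudo, 2026).

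Our goal is to replace $B(f)$ by a quantity whose finiteness is necessary as well as sufficient.

\begin{center}
{\bf 2. Main results for $\varphi$-mixing observations}
\end{center}

We assume throughout that there are measurable simple maps $q_k:\X\to\X$ such that
\begin{equation}\label{A}
f(q_k(x_1),\dots,q_k(x_m))\to f(x_1,\dots,x_m)\qquad\text{for all }x_1,\dots,x_m.
\end{equation}
This holds for continuous kernels on a separable metric space and for all kernels on a countable set. It also holds for {\it rank kernels} on $\mathbb R^d$, that is, functions of the signs of the coordinates of the differences $x_i-x_j$.

Let $\D=\{\delta_x-\delta_y:x,y\in\X\}$. Let $\eps_{ij}$ be independent symmetric signs, and put
$$\xi_i=\sum_{j\le n}\eps_{ij}\sigma_{ij},\qquad\sigma_{ij}\in\D.$$
For integers $r,t\ge0$ with $r+t\le m$, define
$$
W_{r,t}(n):=n^{-r}\sup_{\sigma,y}\E\sup_z
|f(\xi_1,\dots,\xi_r,z_1,\dots,z_t,y_1,\dots,y_{m-r-t})|,
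$$
where all $\sigma_{ij},y_i,z_i$ range over $\D$. Thus only the $z_i$ may depend on the signs.

\begin{definition}
A {\it rate} is a nondecreasing function $I$ on the positive integers such that $I(k)/k$ is nonincreasing and $\log(ek)\le I(k)\le k$. Put
$$
K_I(f):=\max_{r+t\le m}\ \sup_{n\ge1}\Big(\frac n{I(n)}\Big)^{(r-t)/2}W_{r,t}(n).
$$
For $I(k)=\log(ek)$, we write $K(f)$.
\end{definition}

Below, $\|\cdot\|_p$ is the $L_p$-norm. Here is our main result.

\begin{theorem}
Let $f$ be a bounded symmetric real kernel satisfying $(\ref{A})$, and let $I$ be a rate.

{\rm(a)} Let $K_I(f)<\infty$. If a stationary sequence satisfies $(\ref{Phi})$ and $\varphi(k)\le ae^{-I(k)/a}$ for all $k\ge1$ and some $a\ge1$, then
$$
\P(|V_n|>x)\le\exp\big\{1-c\,(x/K_I(f))^{2/m}\big\}\qquad\text{for all }n\text{ and }x>0,
$$
where $c>0$ depends only on $m$, $\Phi$, and $a$.

{\rm(b)} Whether or not $K_I(f)$ is finite, there is a stationary sequence in $\X$ with $\varphi(k)\le e^{-2I(k)}$, $k\ge1$, for which
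$$
\sup_{n,\,p\ge1}p^{-m/2}\|V_n\|_p\ge c_mK_I(f),
$$
where $c_m>0$ depends only on $m$. In particular, if $K_I(f)=\infty$, then $(\ref{H})$ fails for this sequence for all positive constants $C,c,K$.
\end{theorem}

\begin{remark}
Condition (\ref{Phi}) gives $\varphi(k)\le\Phi/k$, so (a) always applies with $I(k)=\log(ek)$ and $a=e\Phi$. The sequence in (b) has $\Phi<2$. Hence {\it an inequality of the form $(\ref{H})$ holds for every stationary sequence satisfying $(\ref{Phi})$ if and only if $K(f)<\infty$.} The marginal distribution is arbitrary here, and $V_n$ is centered by it as in (\ref{V}). For a prescribed marginal we claim only sufficiency. Unlike the constant of Borisov and Volodko, 2015, our $c$ is not explicit.
\end{remark}

\begin{remark}
The pairs with $r\le t$ or $t=0$ contribute at most $2^m\|f\|_\infty$ to $K_I(f)$ (for $t=0$, compute the variance). Only the pairs with $r>t\ge1$ restrict the kernel, and these exist for $m\ge3$. For $m=3$, the condition $K(f)<\infty$ reads
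$$
\sup_{x_i,y_j\in\X}\E\sup_{z\in\X}\Big|\sum_{i,j\le n}\eps_{1i}\eps_{2j}f(x_i,y_j,z)\Big|
=O\big(n^{3/2}\sqrt{\log n}\big).
$$
Points may replace the differences from $\D$ here, since freezing one argument of $f$ leaves a term of order at most $n^{3/2}$.
\end{remark}

The main step is the following decoupling inequality. The kernel may now take values in a Banach space with norm $|\cdot|$. Put
$$
R_t(n,p):=\sup_\sigma\Big\|\sup_z|f(\xi_1,\dots,\xi_{m-t},z_1,\dots,z_t)|\Big\|_p,\qquad
\R(n,p):=\sum_{0\le t<m/2}p^tR_t(n,p).
$$

\begin{theorem}
Let $f$ be a bounded symmetric Banach-valued kernel satisfying $(\ref{A})$. Under condition $(\ref{Phi})$,
$$n^{m/2}\|V_n\|_p\le C(m,\Phi)\,\R(n,p)\qquad\text{for all }n\text{ and }p\ge1.$$
\end{theorem}

The term $R_0$ is a decoupled Rademacher chaos, and the other terms measure the effect of $p$ adversarial points. No geometric assumption is made on the Banach space, and no block length or logarithm is lost.

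In the corollaries, $m\ge3$ and the kernels are as in Theorem 1. The first shows that only a fractional power of (\ref{Bf}) is needed.

\begin{corollary}
Let $f(x_1,\dots,x_m)=\sum_kc_k\prod_ig_{ki}(x_i)$ everywhere, with $|g_{ki}|\le1$ and $B:=\sum|c_k|<\infty$. Then
$$K(f)\le2^m\|f\|_\infty^{1/(m-1)}B^{(m-2)/(m-1)}.$$
In this class of kernels, with $\|f\|_\infty=1$, no bound $K(f)\le C_mB^\gamma$ holds for a smaller exponent $\gamma$.
\end{corollary}

\begin{corollary}
Let $v\ge1$. Suppose that, for $1\le r<m$ and all $N$, the functions $f(\cdot,u)$, $u\in\X^{m-r}$, have at most $(eN)^v$ distinct restrictions to any $N$ points of $\X^r$. Then $K(f)\le C_mv^{(m-2)/2}\|f\|_\infty$. In particular, $K(f)\le C_md^{(m-2)/2}\|f\|_\infty$ for all rank kernels on $\mathbb R^d$.
\end{corollary}

\begin{corollary}
Let $\X$ be a compact metric space, and let $\tau_k$ be the least radius such that $2^k$ closed balls of this radius cover $\X$. Then $K_I(f)<\infty$ for all Lipschitz kernels of order $m$ if and only if
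$$\tau_k=O\big((I(k)/k)^{(m-2)/2}\big).$$
\end{corollary}

For example, let $\X$ be a ball of the H{\"o}lder space $C^\gamma[0,1]$ with the uniform metric. Then $\tau_k\asymp k^{-\gamma}$ (Kolmogorov and Tikhomirov, 1959). So (\ref{Phi}) implies (\ref{H}) for all Lipschitz kernels of order $m$ exactly when $\gamma\ge(m-2)/2$.

\begin{center}
{\bf 3. Auxiliary statements. Proofs}
\end{center}

Constants $C,c>0$ depend only on $m$ and $\Phi$ unless otherwise indicated. By (\ref{A}) and dominated convergence, the statistic (\ref{V}) built from $q_k(X_j)$ tends to $V_n$. The maps $q_k$ do not increase the mixing coefficients. By Fatou's lemma, it suffices to prove the upper bounds for observations with finitely many values.

The induction needs a wider setting. Let $\mathcal E$ be a normed space with unit ball $\B$. Let $T$ be a bounded symmetric $m$-linear map from $\mathcal E^m$ to a normed space, with $\|T\|=\sup_{\B^m}|T|$. Define $W_{r,t}$, $K_I$, $R_t$, and $\R$ as above, with $T,\B$ in place of $f,\D$; a superscript indicates the map when necessary. For a kernel, $\mathcal E$ is the span of $\D$ and $\B$ is its convex hull, and the two sets of definitions agree by convexity.

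Fix the function $\varphi$. A finite sequence $X=(X_j)$ of finitely-valued random variables, not necessarily stationary, is {\it admissible} if its mixing coefficients do not exceed $\varphi$. Restriction to an interval preserves admissibility, and so does concatenation of independent sequences. An {\it admissible family of length $n$} is a tuple $S=(S_1,\dots,S_m)$ with
$$S_i=\sum_jY_{ij},\qquad Y_{ij}=y_{ij}(X_j),\qquad\E Y_{ij}=0,$$
where the functions $y_{ij}$ take values in $\B$ and $X$ is admissible with at most $n$ terms. We write $S_i(U)$ and $S(U)$ for the sums over $j\in U$. Theorem 2 is a particular case of the following statement.

\begin{proposition}
For every admissible family of length $n$ and every $p\ge1$, we have $\|T(S)\|_p\le C\R(n,p)$.
\end{proposition}

We first need three lemmas. Equip $\mathcal E^N$ with the $\ell_1$-norm, and let $v(U)$ be the sum of the coordinates of $v\in\mathcal E^N$ with indices in $U$. Define
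$$T_d(v_1,\dots,v_m):=\big(T(v_1(U),\dots,v_m(U))\big)_U,$$
where $U$ runs over the unions of at most $d$ intervals in $\{1,\dots,N\}$ and the maximum norm is used. If $S$ is admissible, so is the family $\tilde S_i=(Y_{ij})_j$ in $\mathcal E^N$, and $|T_d(\tilde S)|=\max_U|T(S(U))|$.

\begin{lemma}
Let $0\le t\le m$ and $p\ge1$. With constants depending only on $m$:

{\rm(i)} $R_t(kn,q)\le Ck^m(q/p)^{m/2}R_t(n,p)$ for integers $k\ge1$ and all $q\ge p$.

{\rm(ii)} If $\xi_i$ has only $n_i\le n$ terms, then $\|\sup_z|T(\xi,z)|\|_p\le C\prod_i(n_i/n)^{1/2}R_t(n,p)$.

{\rm(iii)} If $p\le n$, then $p^tR_t(n,p)\asymp(np)^{m/2}\max_{r\le m-t}(n/p)^{(r-t)/2}W_{r,t}(n)$.

{\rm(iv)} $R_t^{T_d}(n,p)\le C(1+d/p)^{m/2}R_t^T(n,p)$.
\end{lemma}

\begin{proof}
(i) Use the triangle inequality and the Bonami--Borell inequality $\|Z\|_q\le C_r(q/p)^{r/2}\|Z\|_p$ for a vector-valued Rademacher chaos of order $r$ (de la Pe\~na and Gin\'e, 1999, Section 3.2).

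(ii) Repeat each coefficient of $\xi_i$ exactly $\lfloor n/n_i\rfloor$ times with independent signs. It is then multiplied by a symmetric random variable whose modulus has mean at least $c(n/n_i)^{1/2}$. Apply Jensen's inequality to these moduli.

(iii) For the lower bound, take $m-t-r$ of the sums in the form $(\sum_j\eps_{ij})y_i$ and use $\|\sum_j\eps_{ij}\|_p\ge c\sqrt{np}$. For the upper bound, which is a crude estimate of the type found in Adamczak, 2006, we may replace $p$ by $\max(p,2)$. Let $Z=\sup_z|T(\xi,z)|$, and let $Z_{ij}$ be the same variable with $\sigma_{ij}$ in place of $\xi_i$. Reversing $\eps_{ij}$ changes $Z$ by at most $2Z_{ij}$. If $\E_i$ is integration over $\xi_i$, the bounded differences inequality gives
$$
\|Z-\E Z\|_p\le\sum_i\|Z-\E_iZ\|_p\le C\sqrt p\sum_i\Big\|\Big(\sum_jZ_{ij}^2\Big)^{1/2}\Big\|_p
\le C\sqrt{np}\max_{i,j}\|Z_{ij}\|_p.
$$
Iteration yields $\|Z\|_p\le C\max_r(np)^{(m-t-r)/2}n^rW_{r,t}(n)$, as required.

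(iv) By convexity, each $\sigma_{ij}\in\mathcal E^N$ may be taken to have one nonzero coordinate. Order the terms of each $\xi_i$ by the position of this coordinate. Since $z_i(U)\in\B$, it suffices to bound
$$\max_{U_1,\dots,U_r}\sup_z|T(\xi_1(U_1),\dots,\xi_r(U_r),z)|,\qquad r=m-t,$$
where the coefficients now lie in $\B$ and each $U_i\subset\{1,\dots,n\}$ is a union of at most $d$ intervals.

Let $2^h$ be the largest power of two not exceeding $\max(1,n/d)$. Each $U_i$ is a disjoint union of sets $U_i^l$, $0\le l\le h$, where $U_i^l$ consists of at most $2d$ dyadic intervals of length $2^{h-l}$. Such a set has at most $2^{1-l}n$ points and can be chosen in at most $(e2^l)^{2d}$ ways. Fix levels $l_1,\dots,l_r$ and put $q=p+d\sum(l_i+1)$. The $L_p$-norm of the maximum over sets of these levels is at most $C$ times the largest individual $L_q$-norm. By (i) and (ii), it is at most $C(q/p)^{m/2}2^{-\sum l_i/2}R_t(n,p)$. Sum over the levels.
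\end{proof}

By (iii), $(np)^{m/2}\|T\|\le CR_0(n,p)$ for $p\le n$. Combining this with $R_t\le n^{m-t}\|T\|$, and using (ii), we obtain
\begin{align}
p^tR_t(n,p)&\le C\R(n,p)&&\text{for all }t\le m\text{ and }p\le n,\label{allt}\\
\R(\ell,p)&\le C(\ell/n)\R(n,p)&&\text{for }\ell\le n\text{ and }m\ge2.\label{scale}
\end{align}

Part (i) of the next lemma is known (Rio, 2000). Part (ii) sharpens the usual block coupling (cf. Berbee, 1979) by making $\E D^2$ much smaller than the length of the block.

\begin{lemma}
Let $X$ be an admissible sequence of length at most $L$.

{\rm(i)} If $G$ is $1$-Lipschitz in the Hamming metric, then $\E e^{\lambda(G(X)-\E G(X))}\le e^{C\lambda^2L}$ for all real $\lambda$.

{\rm(ii)} Let $X'$ be obtained by cutting $X$ into two intervals and making them independent. Then $X$ and $X'$ can be coupled so that their Hamming distance $D$ satisfies $\E D\le C$ and $\E D^2\le CL^{4/5}$.
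\end{lemma}

\begin{proof}
Fix $x_1,\dots,x_s$. Replacing the later coordinates one at a time by fixed values, write $G=\mathrm{const}+\sum_{k\ge1}G_k$, where $|G_k|\le1$ and $G_k$ depends only on $x_j$, $j\ge s+k$. Thus the integrals of $G$ with respect to the conditional and unconditional laws of $(X_j)_{j>s}$ differ by at most $2\Phi$. The Doob martingale of $G(X)$ therefore has increments bounded by $1+4\Phi$, which gives (i).

Also $|\E G(X)-\E G(X')|\le2\Phi$, so the Kantorovich duality gives a coupling with $\E D\le2\Phi$. The event $H=\{D>L^{3/4}\}$ has probability $\pi\le2\Phi L^{-3/4}$. By (i) and Jensen's inequality, conditioning on $H$ changes the means of $G(X)$ and $G(X')$ by at most $C\sqrt{L\log(1/\pi)}$. By duality again, we can recouple the two conditional laws on $H$ so that
$$\E(D;H)\le C\pi\sqrt{L\log(e/\pi)}\le C\pi^{14/15}\sqrt L\le CL^{-1/5}.$$
Then $\E D\le C$ and $\E D^2\le2\Phi L^{3/4}+CL^{4/5}$.
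\end{proof}

The third lemma is the source of the adversarial points. It replaces coupling by a change of measure, and so remains useful for very rare events.

\begin{lemma}
For every $\eta\in(0,1)$ there is an integer $g=g(\eta,\Phi)$ with the following property. Let an admissible sequence $X$ be cut into $M$ consecutive blocks. Then there is a random vector $\mathbf N\in\mathbb Z_+^M$ such that, for every $\mathbf k=(k_b)\in\mathbb Z_+^M$ and every function $\Psi\ge0$,
$$\P(\mathbf N=\mathbf k)\le\eta^k,\qquad
\E(\Psi(X);\mathbf N=\mathbf k)\le e^{\eta d}\,\E\max_x\Psi(x),$$
where $k=\sum k_b$ and $d=M+k$. On the right, we take $k_b+1$ copies of the $b$th block, all $d$ copies being independent. The maximum is over the sequences $x$ that agree with each copy on a possibly empty subinterval of its block, these $d$ subintervals being disjoint and leaving at most $gd$ positions uncovered.
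\end{lemma}

\begin{proof}
We read $X$ in successive attempts, the first starting at time $0$. Suppose an attempt starts at time $s$, with history $h=(X_1,\dots,X_s)$, and the current block ends at $s'$. Call a word $w$ on the positions $s+g,\dots,u$, where $u\le s'$, {\it bad} if $\P(w\mid h)>e^\eta\P(w)$.

If no bad word occurs, retain $(X_j)_{s+g\le j\le s'}$ and pass to the next block at time $s'$. Otherwise the attempt {\it fails}. In that case take the first such $u$, retain $(X_j)_{s+g\le j<u}$, and start again in the same block at time $u$. Each attempt discards at most $g$ positions, and the starting times are stopping times. Let $N_b$ be the number of failures in block $b$.

For fixed $h$, failure is a disjoint union $H$ of cylinders given by bad words. Hence
$$(1-e^{-\eta})\P(H\mid h)\le\P(H\mid h)-\P(H)\le\Phi/g.$$
Choose $g$ so that this forces $\P(H\mid h)\le\eta$. The first assertion follows.

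Let $w$ be the retained word, and let $\psi\ge0$ be a function of words, their positions included. The event $\{\psi(w)>v\}$ is covered by the cylinders of the words that are not bad and satisfy $\psi>v$. Keeping only the words with no proper prefix of this kind makes the cylinders disjoint. So $\P(\psi(w)>v\mid h)\le e^\eta\P(\max_J\psi(X'_J)>v)$, where $X'$ is a fresh copy of the block and $J$ runs over its subintervals. Therefore
\begin{equation}\label{one}
\E(\psi(w)\mid h)\le e^\eta\,\E\max_J\psi(X'_J).
\end{equation}

For words $w_1,\dots,w_d$ on disjoint intervals leaving at most $gd$ positions uncovered, let $\bar\Psi(w_1,\dots,w_d)$ be the maximum of $\Psi$ over their completions. Put $\bar\Psi=0$ for other tuples of words. On $\{\mathbf N=\mathbf k\}$ there are $d$ attempts, in prescribed blocks, and $\Psi(X)$ is at most the value of $\bar\Psi$ at the retained words. Apply (\ref{one}) to $w_d,w_{d-1},\dots,w_1$ in turn. At each step, condition on the history and on the copies already introduced, and keep the indicator that the earlier attempts had their prescribed outcomes. This gives the second assertion.
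\end{proof}

\begin{proof}[Proof of Proposition]
{\it Step 1. For $m\le2$, we have $\E|T(S)|\le CR_0(n,1)$.}

By Lemma 1(i), we may assume that $n$ is a power of two. For dyadic $L\le n$, let $\mu(L)$ be the value of $\E|T(S)|$ after the consecutive blocks of length $L$ are made independent. It suffices to prove
\begin{equation}\label{mu}
\mu(1)\le CR_0(n,1),\qquad\mu(L)\le\mu(L/2)+CL^{-1/20}R_0(n,1).
\end{equation}
Let $S$ and $S'$ be the versions for $L$ and $L/2$, coupled by Lemma 2(ii) independently in each block $b$ of length $L$. Put $\Delta_i=S_i-S_i'$. For each $i$, the vectors $\Delta_i(b)\in2D_b\B$ are independent and centered. For a linear map $Q$ and any union $U$ of blocks,
\begin{equation}\label{mult}
\E|Q(\Delta_i(U))|\le CL^{-1/20}R_0^Q(n,1).
\end{equation}
Indeed, symmetrize, condition on the $\Delta_i(b)$, and group the blocks by the condition $2^{l-1}<D_b\le2^l$. By Lemma 1(ii), a group of $n_l$ blocks contributes at most $C2^l(n_l/n)^{1/2}R_0^Q\le C(\sum_bD_b^2/n)^{1/2}R_0^Q$. There are $O(\log2L)$ groups and $\E\sum_bD_b^2/n\le CL^{-1/5}$, so (\ref{mult}) follows.

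For $m=1$, symmetrization and (\ref{mult}) give (\ref{mu}). By Lemma 2(i) and the trivial bound $n\|T\|$,
$$\|T(S)\|_p\le\E|T(S)|+C\sqrt{n\min(p,n)}\,\|T\|\le CR_0(n,p).$$
This proves the whole Proposition for $m=1$.

Let $m=2$. Then $T(S)-T(S')=T(\Delta_1,S_2)+T(S_1',\Delta_2)$. The two terms are treated alike, so consider the first. We use the standard decoupling by a random partition (de la Pe\~na and Gin\'e, 1999). The contribution of pairs of distinct blocks is four times the average of $T(\Delta_1(U),S_2(U^c))$ over all unions $U$ of blocks. The two arguments are independent. Apply (\ref{mult}) to the $L_1$-valued map $T(\cdot,S_2(U^c))$, and then the case $m=1$ to the $L_1$-valued map $T(\xi_1,\cdot)$. We get the bound $CL^{-1/20}R_0(n,1)$. The same argument gives $\mu(1)\le CR_0(n,1)+n\|T\|\le CR_0(n,1)$.

It remains to treat pairs of equal blocks. Restrict all sums to one block and put $\rho=R_0(L,1)/L$. By Lemma 1(iii), $\|T\|\le C\rho$ and $R_0^{T(y,\cdot)}(L,1)\le C\sqrt L\rho$ for $y\in\B$. Let $w=\max_j|T(Y_{1j},S_2)|$, and define $w'$ likewise for $X'$. Then
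$$|T(\Delta_1,S_2)|\le D(w+w')+2D^2\|T\|.$$
Put $u=\lceil L^{19/20}\rceil$. By the case $m=1$ and Lemma 2(i), for fixed $y\in\B$ and any interval $J$,
$$\P(|T(y,S_2(J))|>Cu\rho)\le e^{-u^2/L}.$$
Cut the block into $\lceil L/u\rceil$ intervals of length at most $u$. For each interval, split $S_2$ into at most $3u$ nearby terms and two parts lying at distance at least $u$ to the left and to the right. The joint law of the interval and either distant part is within $\varphi(u)$ of the product law in total variation. Hence
$$\P(w>Cu\rho)\le C(L/u)\big(\varphi(u)+ue^{-u^2/L}\big)\le CL^{-9/10}.$$
Since always $w\le CL\rho$, the Cauchy--Schwarz inequality gives
$$\E Dw\le Cu\rho+CL\rho\,L^{2/5-9/20}\le CL^{19/20}\rho.$$
The same holds for $w'$. The $n/L$ blocks thus contribute at most $CL^{-1/20}n\rho$, and $n\rho\le CR_0(n,1)$ by (\ref{scale}). This proves (\ref{mu}).

\smallskip
{\it Step 2. The induction and the first moment.}

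Let $m\ge2$, and assume the Proposition for all smaller orders. Suppose that $S$ splits into two independent admissible families of length $n$, with $m_1,m_2\ge1$ members. Then
\begin{equation}\label{split}
\|T(S)\|_p\le C\sum_{t\le m/2-1}p^tR_t(n,p).
\end{equation}
To see this, regard $T$, with the second family substituted, as an $L_p$-valued map of order $m_1$, and apply the Proposition to the first family. Move the supremum over $z$ inside the $L_p$-norm. Then apply the Proposition to the second family and the $L_p(\ell_\infty)$-valued map $(T(\xi,z,\cdot))_z$. The resulting terms have $t=t_1+t_2$ with $2t_i\le m_i-1$.

Fix $n_0$. Let $A$ be the best constant in the Proposition for order $m$, over all spaces, maps, families, $p\ge1$, and $n\le n_0$. It is finite, since $R_0\ge\|T\|$. We must bound it independently of $n_0$. We first show that, for every $\alpha>0$,
\begin{equation}\label{mean}
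\E|T(S)|\le(C_\alpha+\alpha A)\R(n,1),\qquad n\le n_0.
\end{equation}
For $m=2$, this is Step 1. Let $m\ge3$.

Call $(j_1,\dots,j_m)$ {\it $l$-close} if the union of the dyadic intervals of length $2^l$ containing its entries is an interval. An $l$-close tuple is $(l+1)$-close, and all tuples are $l$-close when $2^l\ge n$. The $l_0$-close tuples contribute at most $C_{l_0}n\|T\|\le C_{l_0}\R(n,1)$ to $|T(S)|$.

For $2^l<n$, the tuples that are $(l+1)$-close but not $l$-close form at most $Cn2^{-l}$ products of dyadic intervals of length $2^l$. In each product, the intervals lie in a window of length $\ell=\min(n,m2^{l+1})$ and fall into two groups separated by a gap of length at least $2^l$. Let $Z$ be the norm of the sum over this product. Couple it with the version $Z'$ having independent groups, so that $\P(Z\ne Z')\le\varphi(2^l)$. Every term of (\ref{split}) now has $m-t\ge3$. By Lemma 1 and (\ref{scale}),
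$$
\E Z\le\E Z'+\varphi(2^l)^{1/2}\|Z\|_2\le C\big((\ell/n)^{3/2}+2^{-l/2}A\ell/n\big)\R(n,1).
$$
Summing over the products and over $l\ge l_0$ gives $C(1+2^{-l_0/2}A)\R(n,1)$. A large $l_0$ yields (\ref{mean}).

\smallskip
{\it Step 3. Higher moments.}

Let $\kappa\ge1$ be a constant to be chosen. If $n\le\kappa p$, then $n^m\|T\|\le C_\kappa R_0(n,p)$ and there is nothing to prove. Otherwise, cut $X$ into $M\le2\kappa p$ blocks of length at most $L=\lceil n/(\kappa p)\rceil$ and apply Lemma 3.

Fix $\mathbf k$ and put $\lambda=1+k/p$, so that $d\le2\kappa\lambda p$. Concatenate the $d$ copies, keeping the functions $y_{ij}$. This gives an admissible family $S^*$ of length at most $4\lambda n$, made of $d$ independent pieces. For each $x$ allowed in Lemma 3, the value of $S_i$ at $x$ is
$$S_i^*(U)+gd\,z_i,\qquad z_i\in\B,$$
where $U$ consists of at most one interval from each piece. Let $Z_{\mathbf k}$ be the maximum of $|T(S)|$ over these $x$. Expand by multilinearity. There are three kinds of terms.

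First, consider a term containing $t\ge1$ of the vectors $z_i$. It is bounded by $(gd)^t$ times the maximum over $U$ of the $\ell_\infty$-valued map $(T(\cdot,z))_z$, evaluated at the remaining sums $S_i^*(U)$. This map has order $m-t<m$, and its quantity $R_{t'}$ equals $R^T_{t+t'}$. By the induction hypothesis (trivial for $t=m$), Lemma 1(i),(iv), and (\ref{allt}), the $L_{2p}$-norm of this bound is at most
\begin{equation}\label{good}
C_{\kappa,g}\lambda^{3m}\R(n,p).
\end{equation}

Second, expand $T(S^*(U))$ over the tuples $(b_1,\dots,b_m)$ of pieces. Fix a partition of $\{1,\dots,m\}$ into $s\ge2$ classes, and consider the tuples in which $b_i=b_{i'}$ exactly when $i,i'$ are in the same class. Assign independent uniformly random classes $\chi_b$ to the pieces. Independently, for each piece $b$, take signs $\theta_{1b},\dots,\theta_{mb}$ that are uniform subject to having product $1$ over every class. Put $a_{ib}=\theta_{ib}\mathbf 1\{i\in\chi_b\}$. Then $s^s\E\prod_ia_{ib_i}$ is the indicator of our set of tuples. So the sum over this set is the $U$-coordinate of $s^s$ times the average of
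$$T_d\Big(\sum_ba_{1b}\tilde S_1^*(b),\dots,\sum_ba_{mb}\tilde S_m^*(b)\Big).$$
For fixed weights, different classes use different pieces and are independent. By (\ref{split}) for $T_d$ and Lemma 1(i),(iv), we again get (\ref{good}).

Third, the tuples with $b_1=\dots=b_m$ contribute at most $\sum_bH_b$, where $H_b$ is the maximum of $|T(S^*(J))|$ over the subintervals $J$ of piece $b$. Apply the definition of $A$ and (\ref{mean}) to $T_1$ with length $L$. By Lemma 1(i),(iv) and (\ref{scale}),
$$
\|H_b\|_{2p}\le\frac{CA}{\kappa p}\R(n,p),\qquad
\E H_b\le\frac{C(C_\alpha+\alpha A)}{\kappa p}\R(n,p).
$$
The $H_b$ are independent. Symmetrization and Khintchine's inequality give
$$
\Big\|\sum_bH_b\Big\|_{2p}\le d\max_b\E H_b+C\sqrt{pd}\max_b\|H_b\|_{2p}
\le C\lambda(C_\alpha+\alpha A+\kappa^{-1/2}A)\R(n,p).
$$

Altogether, $\|Z_{\mathbf k}\|_{2p}\le\lambda^{3m}\Lambda$, where
$$\Lambda=\big(C_{\alpha,\kappa,g}+C_0(\alpha+\kappa^{-1/2})A\big)\R(n,p)$$
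and $C_0$ does not depend on $\alpha,\kappa,g$. Since $\lambda^p\le e^k$, the Cauchy--Schwarz inequality and Lemma 3 with $\Psi=|T(S)|^{2p}$ yield, for small $\eta$,
$$
\E|T(S)|^p\le\sum_{\mathbf k}\eta^{k/2}e^{\eta d/2}\|Z_{\mathbf k}\|_{2p}^p
\le\Lambda^p\Big(\frac{e^\eta}{1-\sqrt\eta\,e^{3m+1}}\Big)^M.
$$
Choose $\alpha$ and $\kappa$ so that $C_0(\alpha+\kappa^{-1/2})\le1/4$. Then choose $\eta$ so that the last fraction is at most $2^{1/(2\kappa)}$; this fixes $g$. Now $\|T(S)\|_p\le2\Lambda$, whence $A\le C+A/2$. The Proposition and Theorem 2 are proved.
\end{proof}

We shall use the following consequence of the Khintchine and Minkowski inequalities. If $Q$ is a real multilinear form, possibly random but independent of the signs, then
\begin{equation}\label{Kh}
\|Q(\xi_1,\dots,\xi_r)\|_p\le(np)^{r/2}\sup_{y\in\B^r}\|Q(y)\|_p,\qquad p\ge2.
\end{equation}

\begin{proof}[Proof of Theorem {\rm1(a)}]
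Constants may now depend on $a$. Let $T$ be real with $K_I(T)\le1$; in particular, $\|T\|=W_{0,0}\le1$. It suffices to prove
\begin{equation}\label{goal}
\|T(S)\|_p\le C(np)^{m/2},\qquad p\ge2.
\end{equation}
Indeed, then $\|V_n\|_p\le CK_I(f)p^{m/2}$ for all $p\ge1$. We apply Markov's inequality with $p=(x/(eCK_I(f)))^{2/m}$, the claim being trivial if this number is less than $1$.

For $p\ge n$, (\ref{goal}) is trivial. For $I(n)\le p\le n$, it follows from the Proposition and Lemma 1(iii), where we use $W_{r,t}\le1$ when $r<t$. For smaller $p$, we must exploit the fact that dependence at long range is rare.

Say that $S$ has {\it type $s$} if it splits into $s$ nonempty independent families, each admissible of length $n$. We prove (\ref{goal}) for all types, by induction on $m$ (order $0$ is trivial) and, for fixed $m$, by downward induction on $s$. Let $A_s<\infty$ be the best constant for type $s$ and $n\le n_0$.

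Suppose one of the families has $r\le2$ members, and let $S''$ denote the remaining sums. Apply the Proposition to this family and the $L_p$-valued map $T(\cdot,S'')$. Only $t=0$ occurs, so (\ref{Kh}) gives
$$\|T(S)\|_p\le C(np)^{r/2}\sup_{y\in\B^r}\|T(y,S'')\|_p.$$
Since $K_I(T(y,\cdot))\le1$, the induction on $m$ applies. In particular, this settles $s=m$.

Otherwise, $s\le m/3$. Let $M\ge2m$ be a constant integer to be chosen. We may assume $n\ge M$. Cut each of the $s$ sequences into at most $M$ blocks of length $\ell=\lceil n/M\rceil$, the last possibly shorter, and expand $T(S)$ into at most $M^m$ terms.

There are at most $CM^s$ terms in which the blocks used by each family form an interval. These have type $s$ and length $m\ell\le2mn/M$. Their sum has norm at most $CM^{m/3-m/2}A_s(np)^{m/2}$. Fix $M$ so that this is at most $\frac12A_s(np)^{m/2}$.

In any other term $Z$, some family uses two groups of blocks separated by a whole block. So $Z$ can be coupled with a term $Z'$ of type $s+1$, with $\P(Z\ne Z')\le\varphi(\ell)$. Put $q=2p+I(mn)\le2p+mMI(\ell)$. Concatenating the $s$ sequences, we see that the case of (\ref{goal}) already proved gives $\|Z\|_q\le C(nq)^{m/2}$. Hence
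\begin{align*}
\|Z\|_p&\le\|Z'\|_p+\varphi(\ell)^{1/(2p)}\|Z\|_q\\
&\le\big(A_{s+1}+Ce^{-I(\ell)/(2ap)}(1+I(\ell)/p)^{m/2}\big)(np)^{m/2}
\le(A_{s+1}+C)(np)^{m/2}.
\end{align*}
Thus $A_s\le A_s/2+C(A_{s+1}+1)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem {\rm1(b)}]
Constants here depend only on $m$. Consider the ratios
$$\rho=p^t(np)^{-m/2}\Big\|\sup_z|f(\xi_1,\dots,\xi_{m-t},z)|\Big\|_p,\qquad p=\lceil I(n)\rceil\le n.$$
By Lemma 1(iii), their supremum over $t$, $n$, and $\sigma$ is at least $cK_I(f)$. For each $k\ge1$, choose $t_k,n_k,p_k$ and $\sigma^k_{il}\in\D$ with $\rho_k\ge cK_I(f)/2$ if $K_I(f)<\infty$, and with $\rho_k\ge4^{mk}$ otherwise. It suffices to construct one sequence, with the stated mixing rate, such that
\begin{equation}\label{low}
\sup_{n,q}q^{-m/2}\|V_n\|_q\ge c\,2^{-mk}\rho_k\qquad\text{for every }k.
\end{equation}

{\it Construction.} Write each $\sigma\in\D$ as $\delta_{\sigma^+}-\delta_{\sigma^-}$, and fix $o\in\X$. Put
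$$N_k=2^{k+3}m^2n_k,\qquad\pi_k=2^{-k-2}e^{-5I(N_k)}.$$
Let $\zeta_j$, $j\in\mathbb Z$, be independent identically distributed instructions of the following kinds, all signs being uniform:
\begin{itemize}
\item {\it data} $(k,i,l,\eps)$, where $i\le m-t_k$ and $l\le n_k$, each triple $(k,i,l)$ having probability $2m/N_k$;
\item a {\it $k$-start}, carrying signs $\eps_1,\dots,\eps_{t_k}$, with total probability $\pi_k$;
\item {\it continue}, with probability $e^{-6}$;
\item {\it idle}, with the remaining probability, which is positive.
\end{itemize}
If $\zeta_j=(k,i,l,\eps)$, put $X_j=(\sigma^k_{il})^\eps$. If $\zeta_v$ is a $k$-start, let $\hat\xi_i$ be the sum of $\eps\sigma^k_{il}$ over the instructions $(k,i,l,\eps)$ at times $v-N_k,\dots,v-1$. Choose $z\in\D^{t_k}$ at which $|f(\hat\xi,z)|$ is at least half its supremum, by a rule invariant under each change $\hat\xi_i\mapsto-\hat\xi_i$. Form a word consisting of $p_k$ copies of each point $z_s^{\eps_s}$. Use its letters as $X_{v+1},X_{v+2},\dots$ for as long as the instructions are {\it continue} and letters remain. In all other cases, put $X_j=o$. The resulting sequence is stationary.

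{\it Mixing.} Let $G_l$ be the event that either all instructions in $(l/2,l]$ are {\it continue}, or, for some $k$, a $k$-start occurs in $(l/2,N_k]$. This event is determined by $(\zeta_j)_{j\ge1}$, and outside it so is $(X_j)_{j\ge l}$. On the other hand, $(X_j)_{j\le0}$ is determined by $(\zeta_j)_{j\le0}$. We have $N_k\le e^{I(N_k)}$, and $I(l)\le2I(N_k)$ for $l<2N_k$. Therefore
$$
\varphi(l)\le\P(G_l)\le e^{-3l}+\sum_{k:\,N_k>l/2}N_k\pi_k\le e^{-3l}+\tfrac14e^{-2I(l)}\le e^{-2I(l)}.
$$

{\it Lower bound.} Fix $k$ and omit it from $t_k,n_k,p_k,N_k$. Put $n'=N+1+tp\le2N$ and $q=2^kp$. Let $H$ be the event that $[1,N]$ contains no $k$-start, $\zeta_{N+1}$ is a $k$-start, and the next $tp$ instructions are {\it continue}. Since $I(N)\le8m^2q$, we have $\P(H)\ge\frac12\pi_ke^{-6tp}\ge e^{-Cq}$. On $H$,
$$\nu_{n'}=\beta+\frac12\sum_{i\le m-t}\hat\xi_i+\frac p2\sum_{s\le t}\eps_sz_s,$$
where $\hat\xi$, $z$, and $\eps_s$ belong to the start at $N+1$, and this equality defines $\beta$.

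Consider the $m$ transformations that reverse one $\eps_s$, or reverse the signs of all data $(k,i,\cdot,\cdot)$ in $[1,N]$ for one $i$. They preserve $\P$, $H$, and $z$. They also preserve $\beta$, since every other word meeting $[1,n']$ either has a different index $k$ or was started before time $1$. Average $f(\nu_{n'},\dots,\nu_{n'})$ over the group they generate, with the sign given by the parity of the number of reversals. The result is $\pm m!\,2^{-m}p^tf(\hat\xi,z)$. Hence
\begin{equation}\label{pol}
(n')^{m/2}\|V_{n'}\|_q\ge c\,p^t\,\E\big(\sup_z|f(\hat\xi,z)|^p\,\big|\,H\big)^{1/p}.
\end{equation}

Given $H$, let $\chi_{il}$ indicate that the triple $(k,i,l)$ occurs in $[1,N]$. The conditional mean of $\prod_i\chi_{il_i}$ is the same for all $(l_i)$, and is at least $1-me^{-2m}\ge1/2$. Apply Jensen's inequality first to the signs of the repeated occurrences of each triple, and then to the $\chi_{il}$. This shows that the right side of (\ref{pol}) is at least $c\rho_k(np)^{m/2}$. Since $n'\le C2^kn$ and $q=2^kp$, we obtain (\ref{low}).
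\end{proof}

\begin{proof}[Proof of Corollaries {\rm1--3}]
By Remark 2, for the upper bounds we may assume $1\le t<r\le m-1$.

For the lower bounds, let $\Gamma=\{1,\dots,m-1\}\times\{1,\dots,n\}$ and $\X_n=\{o\}\cup\Gamma\cup\{-1,1\}^\Gamma$, so that $|\X_n|\le2^{mn}$. For $u_i\in\Gamma$ and $z\in\{-1,1\}^\Gamma$, put $f_n(u_1,\dots,u_{m-1},z)=\prod_iz(u_i)$. Extend $f_n$ by symmetry, and by zero elsewhere. Taking $\sigma_{ij}=\delta_{(i,j)}-\delta_o$ and $z=(\eps_{ij})$, we get $W_{m-1,1}(n)\ge1$. Thus
\begin{equation}\label{ex}
K_I(f_n)\ge(n/I(n))^{(m-2)/2}.
\end{equation}

In Corollary 1, we have $W_{r,t}(n)\le2^m\min(\|f\|_\infty,Bn^{-r/2})$. Hence $n^{(r-t)/2}W_{r,t}(n)\le2^m\|f\|_\infty^{t/r}B^{1-t/r}$. It remains to use $t/r\ge1/(m-1)$ and $\|f\|_\infty\le B$. For sharpness, let $\eps$ be uniform on $\{-1,1\}^\Gamma$. Then $\E[\eps(u)\operatorname{sign}\langle\eps,z\rangle]=b\,z(u)$ with a constant $b\ge cn^{-1/2}$. So $f_n$ has a representation with $B\le Cn^{(m-1)/2}$, which we compare with (\ref{ex}).

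In Corollary 2, the supremum over $z$ is at most $2^m$ times the maximum of $(e(2n)^r)^v$ real chaoses. By (\ref{Kh}) with $p=2v\log(en)$,
$$W_{r,t}(n)\le C\|f\|_\infty\min\{1,v\log(en)/n\}^{r/2}\le C\|f\|_\infty(v\log(en)/n)^{(r-t)/2}.$$
For rank kernels, counting order types in each coordinate gives $v\le C_md$.

In Corollary 3, let $n/2<2^h\le n$. Approximate the points defining $z$ successively by the centers of coverings with $2^{2^j}$ balls, $0\le j\le h$. Apply (\ref{Kh}) with $p=2^j$ to the $j$th increment. This gives
$$W_{r,t}(n)\le C_f\Big(n^{-r/2}+\sum_{j=1}^h\tau_{2^{j-1}}(2^j/n)^{r/2}+\tau_{2^h}\Big).$$
The entropy condition implies $\tau_k=O((I(n)/k)^{(r-t)/2})$ for $k\le n$. Since $t\ge1$, the sum is dominated by a geometric series, and $W_{r,t}(n)=O((I(n)/n)^{(r-t)/2})$.

Conversely, $K_I$ is a supremum of continuous seminorms on the Banach space of symmetric Lipschitz kernels. If it is finite everywhere, it is bounded on the unit ball by the uniform boundedness principle. If $\tau_{mn}>0$, the space $\X$ contains $2^{mn}$ points at mutual distances at least $\tau_{mn}/2$. Identify some of them with $\X_n$. Extend $\tau_{mn}f_n$ to $\X^m$ without increasing its Lipschitz constant or supremum, and symmetrize. The Lipschitz norms of these kernels are bounded uniformly in $n$. By (\ref{ex}), $\tau_{mn}=O((I(n)/n)^{(m-2)/2})$, and monotonicity of $\tau_k$ and $I$ completes the proof.
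\end{proof}

\begin{center}
{\bf References}
\end{center}
{\small\parindent=0pt\parskip=3pt

Adamczak, R., 2006. Moment inequalities for $U$-statistics. {\it Ann. Probab.} 34, 2288--2314.

Arcones, M.A., Gin\'e, E., 1993. Limit theorems for $U$-processes. {\it Ann. Probab.} 21, 1494--1542.

Berbee, H.C.P., 1979. {\it Random Walks with Stationary Increments and Renewal Theory.} Math. Centre Tracts 112, Amsterdam.

Borisov, I.S., 1991. Approximation of distributions of von Mises statistics with multidimensional kernels. {\it Siberian Math. J.} 32, 554--566.

Borisov, I.S., Volodko, N.V., 2015. A note on exponential inequalities for the distribution tails of canonical von Mises' statistics of dependent observations. {\it Statist. Probab. Lett.} 96, 287--291; arXiv:0907.0058.

Dedecker, J., Prieur, C., 2005. New dependence coefficients. Examples and applications to statistics. {\it Probab. Theory Related Fields} 132, 203--236.

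de la Pe\~na, V.H., Gin\'e, E., 1999. {\it Decoupling: From Dependence to Independence.} Springer, New York.

Duchemin, Q., De Castro, Y., Lacour, C., 2023. Concentration inequality for $U$-statistics of order two for uniformly ergodic Markov chains. {\it Bernoulli} 29; arXiv:2011.11435.

Gin\'e, E., Lata{\l}a, R., Zinn, J., 2000. Exponential and moment inequalities for $U$-statistics. In: {\it High Dimensional Probability II}, Birkh\"auser, Boston, 13--38.

Giraudo, D., 2026. Functional central limit theorems for $U$-statistics of $\beta$-mixing data. arXiv:2605.30999.

Han, F., 2018. An exponential inequality for $U$-statistics under mixing conditions. {\it J. Theoret. Probab.} 31, 556--578.

H{\"o}ffding, W., 1963. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.

Kolmogorov, A.N., Tikhomirov, V.M., 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk} 14, no.~2, 3--86.

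Rio, E., 2000. In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes. {\it C. R. Acad. Sci. Paris S\'er. I} 330, 905--908.

Shen, Y., Han, F., Witten, D., 2020. Exponential inequalities for dependent $V$-statistics via random Fourier features. {\it Electron. J. Probab.} 25; arXiv:2001.01297.

}
\end{document}
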